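# The convergence of the Gradual Learning Algorithm is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

An error-driven ranking algorithm for Optimality Theory (OT) converges quickly, withstands corrupted data and tolerates stochastic evaluation as long as its promotions are calibrated below its demotions (Magri 2015, *J. Logic Comput.*). The Gradual Learning Algorithm (GLA) does not meet this condition. It succeeds on many data sets and fails on some (Pater 2008, *Linguist. Inq.*, **39**, 334–345). This article proves that no effective criterion separates the two cases. There is a single finite data set, consistent with a ranking, for which no algorithm can determine from the frequencies of the forms whether the GLA converges with probability at least 0.99 or fails with probability at least 0.99. The same holds for every rational calibration constant above 1, under deterministic, bounded or Gaussian evaluation. For all these learners, no computable function bounds the cost of one corrupted datum or of the stochastic implementation. On the same data, the GLA's update rule interpreted in Harmonic Grammar makes at most quadratically many errors.

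*Keywords*: Optimality Theory, Gradual Learning Algorithm, error-driven learning, undecidability.

A grammar in *Optimality Theory* (OT; [18]) is a ranking of constraints. An *error-driven* learner looks for that ranking by adjusting a numerical value for each constraint. After an error, it lowers constraints that favour the wrong form and raises constraints that favour the right one. The best known learner of this kind is Boersma's *Gradual Learning Algorithm* (GLA; [4, 5]), which is widely used to model acquisition and variation.

The theory of these learners turns on a *calibration constant*, the total promotion performed per unit of demotion. Below 1, the number of errors is at most quadratic in the number of constraints ([12, 19]). Magri [13] shows that this guarantee survives both corrupted data and stochastic evaluation, and takes this as an argument for OT over *Harmonic Grammar* (HG). The GLA, however, lies above the threshold. Keller and Asudeh [11] pointed out that it had no convergence proof, and Pater [16] then found consistent data on which it fails.

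On which data does the GLA converge, then? When it converges, how many errors can it make? How much can a corrupted datum or the stochastic component add to that number? This article shows that none of these questions has a computable answer, for the GLA or for any learner with a rational calibration constant above 1. Suitable consistent data force such a learner to simulate a computer program, and the learner finds a correct ranking only if the program halts. The simulation runs under the usual training regime: equal initial values, forms sampled at random and, if desired, Gaussian evaluation noise.

The closest earlier results are Pater's counterexample and its analysis in [12]. Eisner [8] classifies the complexity of various ranking problems, which are all decidable. Outside linguistics, undecidability is known for systems with piecewise constant derivatives ([2, 3]) and for constrained random walks ([9]), and online gradient descent can simulate space-bounded computation ([7]). I borrow from [2] the encoding of a counter $k$ as the quantity $2^{-k}$. The device of passing control to whichever quantity runs out first also appears in the programming language of [1]. The new difficulty is that here the update rule is fixed, the data must be consistent, and the computation must survive random sampling and evaluation noise forever.

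Section 1 defines the learners. Section 2 states the main theorem. Section 3 introduces a simple dynamical system, called a race, and programs it. Section 4 converts races into training data. Section 5 derives the consequences for noise robustness, stochastic tolerance and HG. Section 6 concludes. The longer proofs are in the appendices.

## 1 Error-driven ranking and the calibration threshold

A comparison between a winner and a loser is summarized by a *row*, or elementary ranking condition ([17]). The row marks each of the $n$ constraints as winner-preferring (W), loser-preferring (L) or neither. A ranking is *consistent* with the row if it puts some W above every L. Any matrix of rows can be realized with one underlying form per row, two candidates per form, and violation numbers 0 and 1.

The learner maintains a *ranking vector* $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$. At each iteration it receives a row, drawn independently from a fixed distribution. It also draws independent and identically distributed *stochastic values* $\epsilon_1,\dots,\epsilon_n$. Their distribution is either bounded or Gaussian with mean zero. The *deterministic* learner is the case $\epsilon_h=0$. Let $W$ be the set of winner-preferring constraints of the row. The learner errs if some loser-preferring constraint $C_\ell$ satisfies (1), and it then performs the update (2).

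(1) $\quad\theta_\ell+\epsilon_\ell\ \ge\ \max_{h\in W}(\theta_h+\epsilon_h)$

(2) Subtract 1 from every loser-preferring constraint that satisfies (1), and add $p(w)$ to each of the $w$ winner-preferring constraints.

I consider two choices of the promotion amount.

(3) a. *Calibrated learner*: $p(w)=c/w$, where $c$ is the calibration constant.

  b. *GLA*: $p(w)=1$.

The original GLA demotes all loser-preferring constraints after an error. Every row constructed below has exactly one L, so this makes no difference. A constant plasticity other than 1 and a common initial value other than 0 can be removed by rescaling and translation. I call a learner *overpromoting* if it is the GLA or a calibrated learner with rational $c>1$.

A ranking vector is *consistent* if every row has a W whose value is strictly larger than those of all its L's. A run *converges* if its ranking vector is consistent from some iteration on. Its *cost* is the number of updates up to that point, and is infinite if there is no such point. A run *fails* if its ranking vector is inconsistent from some iteration on.

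Each stochastic value is a largest one with probability at least $1/n$. An inconsistent vector therefore errs with probability at least $1/n$ on some row. Hence a failing run almost surely makes errors at a positive rate forever, and a run with finitely many updates almost surely converges.

Suppose that the data are consistent with a ranking and that $|\epsilon_h|\le\Delta$. If $c<1$, there are at most $(1+2\Delta)n(n-1)/(2-2c)$ updates ([13, Theorem 2]). If $c=1$, there are still only finitely many (see [12] for the deterministic case). Indeed, the ranking values are bounded below ([13, Lemma 2]) and their sum never increases, so they are bounded. Yet, with the constraints numbered in the target order, every update raises $\sum_h(2n+1)^{-h}\theta_h$ by at least a fixed positive amount. Under bounded evaluation, convergence is thus automatic up to the threshold $c=1$.

## 2 Undecidability of convergence

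A *two-counter machine* has finitely many states, including an initial state $q_0$ and a different halting state. It also has two non-negative integer counters $k_1,k_2$. Its *situation* is $\sigma=(q,b_1,b_2)$, where $q$ is the state, and $b_a$ is 1 if $k_a=0$ and 0 otherwise. A non-halting situation determines a next state $q'$ and increments $\delta_1,\delta_2\in\{-1,0,1\}$, which never make a counter negative. On input $k\ge1$, the counters start at $(k,0)$. There is a fixed machine for which halting on input $k$ is undecidable ([14, chapter 14]).

**THEOREM 1**
Fix an overpromoting learner and a two-counter machine. There is a finite matrix, consistent with a ranking and made of *race rows*, *A-rows* and *B-rows*, with the following property. Start the learner at the zero vector and sample the rows with these relative frequencies, where $F=2^{k^2}$:

(4) $\quad 1$ for each race row, $\quad(2^k-1)F$ for each A-row, $\quad F$ for each B-row.

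Then, for some sequence $\eta_k\to0$:

a. If the machine halts on input $k$ after $N$ steps, then with probability at least $1-\eta_k$ the run converges and has cost at least $N$. If the stochastic values are bounded, this run also makes only finitely many updates.

b. If the machine does not halt on input $k$, then with probability at least $1-\eta_k$ the run fails. ■

The matrix does not depend on $k$. The constraints, the forms and the target grammar are all fixed, and only the frequencies vary.

**COROLLARY 1**
For every overpromoting learner there is a fixed consistent matrix with two properties.

a. No algorithm, given integer frequencies for the rows, distinguishes the case where the learner converges with probability at least 0.99 from the case where it fails with probability at least 0.99.

b. In the former case, no computable function of the frequencies bounds the median cost. ■

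PROOF. Apply Theorem 1 to a machine with an undecidable halting problem. We have $\eta_k\le0.01$ for all but finitely many $k$. For those $k$, an algorithm as in (a) would decide halting. A function as in (b) would bound the length of every halting computation, and so would decide halting too. ■

## 3 Races

A *race* consists of finitely many *runners* on a line. The runner in front is the *leader*, and the *gap* $g_j$ of runner $j$ is its distance behind the leader. The leader dictates all speeds: while $i$ leads, $g_j$ changes at a fixed integer *rate* $r(i,j)$. When the gap of some runner $i^+$ reaches zero, that runner takes the lead. The period between two changes of leader is a *leg*. Its duration $d$ and final gaps $g'_j$ are linear functions of the initial gaps:

(5) $\quad d=g_{i^+}/|r(i,i^+)|,\qquad g'_j=g_j+d\,r(i,j)$

The change from $i$ to $i^+$ is *clean* if $r(i,i^+)<0<r(i^+,i)$. In that case $i^+$ gains on $i$ whichever of the two dictates the speeds. A brief confusion about who is leading will then do little harm.

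The race that simulates a given machine has three kinds of runners:

- four *registers* $R_e$, with $e$ taken modulo 4;
- an *instruction* $I(e,a,\sigma)$ for each $e$, each $a\in\{0,1,2\}$ and each situation $\sigma$, where $e$ is called its *class*;
- a *finisher* $H$, which never dictates speeds.

The gaps of three registers hold numbers $x_0,x_1,x_2$, which encode the counters through $x_a\approx2^{-k_a}x_0$. An instruction empties one register into the register it has just overtaken, multiplying the content by a constant. When a register leads, the instructions of one class approach at equal speed, and the nearest takes over. The program steers this contest by setting back the instructions that should lose it.

Let $\Lambda=2^{10}$. For a non-halting situation $\sigma$, let $q',\delta_1,\delta_2$ be the move it determines, and put $\delta_0=0$. The rates are listed in (6). All other rates are zero.

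(6)

a. *Leader $R_e$.* The rate is $-1$ for the instructions of class $e$, and $+1$ for those of class $e-1$ and for $H$.

b. *Leader $I(e,a,\sigma)$, with $\sigma$ non-halting.* The rate is $-1$ for $R_{e+1}$, $\Lambda2^{-\delta_a}$ for $R_e$, and $+1$ for $H$.

c. If $a=0$ in (b), every other instruction has rate 1 plus a *penalty*.

- In class $e$, the penalty is 0.
- In classes $e+1$ and $e+2$, it is 0 for $I(e+1,1,\sigma)$ and $I(e+2,2,\sigma)$, and 70 for the rest.
- In class $e+3$, it is $30(b_1+b_2)$ for the four *contenders* $I(e+3,0,(q',b_1,b_2))$, and 70 for the rest.

d. If $a\in\{1,2\}$ in (b), the two instructions $I(e+3-a,0,(q',b_1,b_2))$ with $b_a=0$ have rate $40\cdot2^{-\delta_a}$.

e. *Leader $I(e,a,\sigma)$, with $\sigma$ halting.* The rate is $-1$ for $H$ and $+2$ for every other runner.

Clauses (c) and (d) implement the zero test. A contender pays $30x_0$ for claiming that a counter will be zero. For claiming the opposite, it pays about $40x_0$ if it is wrong, and at most about $20x_0$ if it is right. The next lemma, proved in Appendix A, says that a *round* of six legs performs one step of the machine.

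**LEMMA 1**
Let the machine be in a non-halting situation $\sigma$ with counters $k_1,k_2$, and let $\sigma'$ be its next situation. Suppose that $I(e,0,\sigma)$ has just taken the lead from $R_e$, and that:

- the gaps of $R_{e+1},R_{e+2},R_{e+3}$ are $x_0,x_1,x_2$, with $0.99\le2^{k_a}x_a/x_0\le1.01$ for $a=1,2$;
- every instruction has gap at most $3x_0$;
- every runner except the leader and $R_e$ has gap at least $\mu>0$.

Then the lead passes cleanly through the sequence (7), within time $80x_0$.

(7) $\quad I(e,0,\sigma)\to R_{e+1}\to I(e+1,1,\sigma)\to R_{e+2}\to I(e+2,2,\sigma)\to R_{e+3}\to I(e+3,0,\sigma')$

At each change of leader, all runners other than the two involved have gap at least $\mu$. At the end, $R_{e+a}$ has gap $\Lambda2^{-\delta_a}x_a$ for $a=0,1,2$. Every instruction other than the leader then has gap between $x_0$ and $150x_0$, and $H$ has gap at least $x_0$. ■

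## 4 From races to training data

Consider the GLA with three constraints and the three rows that have one L and two W's. The row whose L is currently highest is always violated, and each update adds 1 to the sum of the ranking values. The three constraints therefore climb forever as a pack. I use such packs as runners. A climbing pack can also drag a lower pack along, at a speed set by how many members of the lower pack are marked W.

**Race rows.** Each runner $j$ becomes a *cluster* of $m$ constraints. Its *position* $X_j$ is their mean ranking value. Let $V=5+\max|r(i,j)|$. For each runner $i\ne H$, the rows of *type $i$* are all the rows of the form (8).

(8) One member of cluster $i$ is marked L and $u_i$ other members are marked W. For every runner $j\ne i$, exactly $\lambda(V-r(i,j))$ members of cluster $j$ are marked W.

Such a row has $w_i=u_i+\lambda\sum_{j\ne i}(V-r(i,j))$ W's. The positive integers $\lambda$ and $u_i$ are chosen to satisfy (9).

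(9) $\quad u_i-1/p(w_i)=\lambda V$

For the GLA, take $\lambda=1$ and $u_i=V+1$. For a calibrated learner, take
$$u_i=\frac{\lambda}{c-1}\Big(cV+\sum_{j\ne i}(V-r(i,j))\Big).$$
Since $c>1$ is rational, a suitable $\lambda$ makes all these numbers positive integers. Put $\gamma_i=\lambda p(w_i)/m$. Then (9) yields an exact law of motion.

(10) An update of type $i$ raises $X_i$ by $\gamma_iV$ and the position of each other runner $j$ by $\gamma_i(V-r(i,j))$. It thus changes $X_i-X_j$ by $\gamma_i\,r(i,j)$.

**Start-up rows.** The race needs large initial gaps that encode the input. These are produced by one more cluster $Z$, which is not a runner and is blank in all race rows. Choose $u_0$ so that $z=u_0-1/p(u_0+2)$ is a positive integer. For the GLA, take $u_0=2$. For a calibrated learner, let $u_0+2$ be a large multiple of the numerator of $c$. The cluster $Z$ has $zm$ members, with mean value $X_Z$. Write $I_0=I(0,0,(q_0,0,1))$. The *start-up rows* are all the rows of the form (11).

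(11) One member of $Z$ is marked L. The W's are $u_0$ other members of $Z$, one member of $R_0$, and one *extra* constraint. The extra constraint belongs to $R_2$ in an A-row and to $I_0$ in a B-row.

A start-up update raises the positions of the three clusters involved by the same amount $\gamma_0=p(u_0+2)/m$. Finally, $m$ is any integer large enough for all the rows in (8) and (11) to exist.

Every race row has a W in $H$ and its L outside $H$. Every start-up row has a W in $R_0$ and its L in $Z$. The matrix is therefore consistent with any ranking of the form (12), which I take as the target.

(12) $\quad H\ \gg\ R_0\ \gg\ $ all other constraints

**The learner's behaviour.** Call an initial vector *admissible* if the positions of $R_0$, $R_2$ and $I_0$ are at most $X_Z+\zeta$, for some $\zeta\ge0$ such that $\epsilon_1\ge\zeta+\max_{h\ge2}\epsilon_h$ has positive probability. The zero vector is admissible with $\zeta=0$. I prove Theorem 1 for any fixed admissible initial vector.

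From now on, $t$ counts updates rather than iterations. Constants in $O(\cdot)$ depend only on the learner, the matrix and the initial vector. The notation $o(1)$ refers to $k\to\infty$, uniformly in $t$, and $k$ is assumed large. Note that $2^k=t^{o(1)}$ whenever $t\ge F^{1/4}$.

The *deficit* of a row of type $i$ is $\max_jX_j-X_i$, where $j$ ranges over all runners. The deficit of a start-up row is $X_{R_0}-X_Z$. Let $D$ be the smallest deficit of a race row, so that $D=0$ unless $H$ is strictly in front. The next lemma, proved in Appendix B, says that clusters hold together and that only rows of small deficit trigger updates.

**LEMMA 2**
With probability $1-o(1)$, the following hold after every number $t\ge F^{1/4}$ of updates.

a. Any two ranking values in the same cluster differ by $O(t^{3/5})$.

b. The next update, if there is one, is triggered by a row of deficit at most $2D+t^{2/3}$. ■

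When $D=0$, the start-up rows are thus switched off by condition (13).

(13) $\quad X_{R_0}-X_Z>t^{2/3}$

Appendix C shows that, before this happens, they load the input into the registers.

**LEMMA 3**
With probability $1-o(1)$, there is a finite $t_1\ge F^{1/2}$ such that (13) holds after $t_1$ updates. At that point, with $S=\gamma_0t_1$, the gaps behind $R_0$ are:

- $(1+o(1))2^{-k}S$ for $R_2$;
- $S-(1+o(1))2^{-k}S$ for $I_0$;
- $S+O(S^{2/3})$ for every other runner. ■

From then on, the learner follows the race leg by leg, as shown in Appendix D.

**LEMMA 4**
Consider a run with the properties in Lemma 2, after $t\ge F^{1/2}$ updates, and assume (13). Let $i\to i^+$ be a clean change between runners other than $H$. Put $g_j=X_i-X_j$ and define $d$ and $g'_j$ by (5). Assume that:

- $g_j\ge t^{3/4}$ for all $j\ne i$, except possibly for one runner $i^-\notin\{i^+,H\}$ such that $g_{i^-}\ge0$ and $i^-\to i$ is clean;
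- $g'_j\ge t^{3/4}$ for all $j\ne i,i^+$.

Then almost surely $i^+$ reaches $i$ within $O(d+t^{2/3})$ further updates. When it first does, $0\le X_{i^+}-X_i=O(1)$, and $X_{i^+}-X_j=g'_j+O(t^{2/3})$ for all other $j$. Throughout, the ranking vector is inconsistent and (13) continues to hold. ■

All three numbers $x_a$ grow faster than these errors, so the relative errors have a small sum even over infinitely many rounds. If the machine never halts, $H$ stays behind forever and the learner fails. If it halts, clause (6e) brings $H$ to the front and the learner converges. Appendix E completes the proof of Theorem 1 along these lines.

## 5 Noise robustness and stochastic tolerance

For $c<1$, Magri [13] bounds the additional errors caused by a corrupted datum, and by bounded stochastic evaluation, through quadratic functions of $n$. Above the threshold, neither bound has a computable counterpart, even for a learner that already has a correct grammar.

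**THEOREM 2**
Fix an overpromoting update rule, and take the matrix of Corollary 1 with the frequencies (4). In each of the following settings, there is a consistent initial vector, independent of $k$, for which conclusions (a) and (b) of Theorem 1 hold.

i. The learner is deterministic, and a single row inconsistent with the target ranking precedes the training data.

ii. No datum is corrupted, and the stochastic values have any given non-constant bounded or Gaussian distribution.

From that vector, the deterministic learner makes no errors on uncorrupted data. In both settings, recovery is therefore undecidable and its cost has no computable bound, in the sense of Corollary 1. ■

PROOF. Give the value 0 to the members of $Z$, the value $2\xi$ to those of $H$, and the value $\xi$ to all other constraints. This vector is consistent for every $\xi>0$.

For (i), take $\xi=p(zm)$. The corrupted row marks all of $Z$ with W and one member of $H$ with L, contradicting (12). It triggers an update that raises $Z$ to $\xi$. The resulting vector is admissible with $\zeta=0$.

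For (ii), choose $y<y'$ such that $\epsilon_1\le y$ and $\epsilon_1\ge y'$ both have positive probability, and take $\xi=y'-y$. The vector is then admissible with $\zeta=\xi$.

In both cases, Theorem 1 applies from the admissible vector. ■

The comparison with HG is also affected. Encode a row as a vector $\mathbf v$, with $+1$ for W, $-1$ for L and 0 otherwise. The GLA's update adds $\mathbf v$ to $\boldsymbol\theta$. With violation numbers 0 and 1, the deterministic HG learner ([6]) performs exactly the same update. It differs only in that it errs when $\boldsymbol\theta\cdot\mathbf v\le0$.

**FACT 1**
On the matrix of Theorem 1, the deterministic HG learner started at zero makes at most $n^2$ errors, whatever the order of the data. ■

PROOF. By the Perceptron theorem ([15]), if $\mathbf u\cdot\mathbf v\ge1$ for every row, there are at most $\|\mathbf u\|^2\max\|\mathbf v\|^2$ errors. Let $\mathbf u$ be the indicator vector of $H\cup R_0$. A race row has at least five W's in $H$ and only one L. A start-up row has $\mathbf u\cdot\mathbf v=1$. Both squared norms are at most $n$. ■

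## 6 Conclusions

After Pater's counterexample, one might have hoped for a test that recognizes the data on which the GLA can be trusted. Corollary 1 shows that every sound effective test must leave some cases unresolved. Simulation is no substitute, because a run that has made errors at a steady rate for any computable length of time may still be about to converge.

The result completes the picture of how calibration governs error-driven ranking. Under bounded evaluation, a constant below 1 gives quadratic convergence. The constant 1 gives convergence, although possibly after exponentially many errors ([12]). Every rational constant above 1 gives undecidability. The construction needs overpromotion only to solve (9) and to make $z$ positive, that is, to let a cluster propel itself.

The robustness established in [13] is therefore a property of calibrated update rules, and strict domination alone does not provide it. With the GLA's rule held fixed, the data constructed here are easy for the HG learner, while the behaviour of the OT learner is undecidable.

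The theorem has limits. The matrix is very large and has no phonological motivation, so useful criteria may well exist for restricted constraint sets. The plasticity is constant and the data are sampled at random. I have not settled whether one can decide convergence with probability exactly 1, or convergence under every order of presentation.

## References

[1] ais523. The Waterfall Model. *Esolang wiki*, 2018.

[2] R. Alur, C. Courcoubetis, N. Halbwachs, T. A. Henzinger, P.-H. Ho, X. Nicollin, A. Olivero, J. Sifakis and S. Yovine. The algorithmic analysis of hybrid systems. *Theoretical Computer Science*, **138**, 3–34, 1995.

[3] E. Asarin, O. Maler and A. Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoretical Computer Science*, **138**, 35–65, 1995.

[4] P. Boersma. How we learn variation, optionality, and probability. *Proceedings of the Institute of Phonetic Sciences*, **21**, 43–58, 1997.

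[5] P. Boersma and B. Hayes. Empirical tests of the Gradual Learning Algorithm. *Linguistic Inquiry*, **32**, 45–86, 2001.

[6] P. Boersma and J. Pater. Convergence properties of a gradual learning algorithm for Harmonic Grammar. In J. McCarthy and J. Pater, eds, *Harmonic Grammar and Harmonic Serialism*. Equinox, 2016.

[7] V. Chatziafratis, T. Roughgarden and J. R. Wang. On the computational power of online gradient descent. In *Proceedings of the 32nd Conference on Learning Theory*, 2019.

[8] J. Eisner. Easy and hard constraint ranking in OT: algorithms and complexity. In *Proceedings of the 5th SIGPHON Workshop*, 2000. arXiv:cs/0102019.

[9] D. Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. *Mathematics of Operations Research*, **27**, 272–293, 2002.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, **58**, 13–30, 1963.

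[11] F. Keller and A. Asudeh. Probabilistic learning algorithms and Optimality Theory. *Linguistic Inquiry*, **33**, 225–244, 2002.

[12] G. Magri. Convergence of error-driven ranking algorithms. *Phonology*, **29**, 213–269, 2012.

[13] G. Magri. Noise robustness and stochastic tolerance of OT error-driven ranking algorithms. *Journal of Logic and Computation*, 2015. doi:10.1093/logcom/exv011.

[14] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[15] A. Novikoff. On convergence proofs on perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata*, vol. 12, pp. 615–622, 1962.

[16] J. Pater. Gradual learning and convergence. *Linguistic Inquiry*, **39**, 334–345, 2008.

[17] A. Prince. Entailed ranking arguments. Rutgers Optimality Archive 500, 2002.

[18] A. Prince and P. Smolensky. *Optimality Theory: Constraint Interaction in Generative Grammar*. Blackwell, 2004.

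[19] B. Tesar and P. Smolensky. Learnability in Optimality Theory. *Linguistic Inquiry*, **29**, 229–268, 1998.

## Appendix A. One round of the race

PROOF OF LEMMA 1. All changes in (7) are clean by (6a), (6b) and (6e). Note that $\mu\le x_0,x_1,x_2$. I go through the six legs.

*Leg 1.* Only $R_{e+1}$ approaches, so the leg lasts $x_0$. The register $R_e$ acquires gap $\Lambda x_0$, which it keeps for the rest of the round. The gap of $H$ grows by $x_0$ and never shrinks in this round. Every instruction other than the leader ends with a gap in $[x_0,4x_0]$, plus $x_0$ times its penalty.

*Leg 2.* Class $e+1$ approaches. The instruction $I(e+1,1,\sigma)$ has gap in $[x_0,4x_0]$ and the others have gap at least $71x_0$. It therefore wins and leaves them at least $67x_0$ behind. Class $e$, which includes the previous leader, falls back by between $x_0$ and $4x_0$.

*Leg 3.* Only $R_{e+2}$ approaches, so the leg lasts $x_1$. The register $R_{e+1}$ acquires gap $\Lambda2^{-\delta_1}x_1$, which it keeps. The contenders with $b_1=0$ fall back by $40\cdot2^{-\delta_1}x_1$.

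*Legs 4 and 5* repeat legs 2 and 3, for class $e+2$ and the number $x_2$.

*Leg 6.* Class $e+3$ approaches. Let $k'_a=k_a+\delta_a$. On account of counter $a$, a contender with $b_a=1$ has been set back by $30x_0$. A contender with $b_a=0$ has been set back by $40\cdot2^{-\delta_a}x_a$. This is at least $39x_0$ if $k'_a=0$, and at most $21x_0$ if $k'_a\ge1$.

So the contender for $\sigma'$ has paid at most $60x_0$ in all, and every other member of the class has paid at least $9x_0$ more. Apart from these payments, all gaps in the class lie in $[x_0,4x_0]$. The contender for $\sigma'$ thus wins, after a time in $[x_0,64x_0]$, and leaves the rest of the class at least $6x_0$ behind. Class $e+2$ falls back by the duration of the leg.

The six durations add up to less than $80x_0$. No instruction ends with a gap above $74x_0+64x_0<150x_0$. The lower bounds on the gaps have been established leg by leg. ■

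## Appendix B. Cohesion of the clusters

I use the maximal Azuma–Hoeffding inequality ([10]). If a martingale starts at 0 and has increments bounded by $B$, then
$$\Pr\Big(\max_{s\le t}|M_s|\ge y\Big)\le2e^{-y^2/(2B^2t)}.$$
Summing over $t$ gives (A.1) for any fixed $B$.

(A.1) With probability $1-o(1)$, $\ \max_{s\le t}|M_s|\le t^{3/5}$ for all $t\ge F^{1/4}$.

If the learner reaches a vector at which updates have probability zero, all processes are frozen there.

PROOF OF LEMMA 2. *Part (a).* Let $C_h$ and $C_{h'}$ be in the same cluster, with $\theta_h>\theta_{h'}$. I claim that the next update does not increase $\theta_h-\theta_{h'}$ in expectation.

Exchanging the marks of the two constraints maps each row $\rho$ to a row $\rho'$ with the same frequency. The two rows change $\theta_h-\theta_{h'}$ by opposite amounts. Suppose that $\rho$ increases it. Then in $\rho$ the constraint $C_h$ is W or blank, and $C_{h'}$ is blank or L.

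Since the stochastic values are identically distributed and independent, the probability of an error on $\rho'$ equals that of an error on $\rho$ after $\theta_h$ and $\theta_{h'}$ are exchanged. This exchange lowers $C_h$ and raises $C_{h'}$, which can only make (1) easier to satisfy. So $\rho'$ is at least as likely as $\rho$ to trigger the next update, and the claim follows.

Let $M_t$ be the sum of the first $t$ changes in $\theta_h-\theta_{h'}$, each minus its conditional expectation. This is a martingale with bounded increments. Consider the updates since the difference was last non-positive, or since the start if it never was. Except possibly for the first, they all have non-positive conditional expectation. Hence, after $t$ updates,
$$\theta_h-\theta_{h'}\le O(1)+2\max_{s\le t}|M_s|.$$
Now apply (A.1) to each of the finitely many ordered pairs.

*Part (b).* Assume that (a) holds after $t$ updates. Let $y=O(t^{3/5})$ be twice the bound in (a). A row with deficit above $2D+t^{2/3}$ has a W whose value exceeds that of its L by at least $2D+t^{2/3}-y$. If the stochastic values are bounded, such a row cannot trigger an update.

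Suppose that they are Gaussian with variance $v$, and let $Q(x)=\Pr(\epsilon_1\ge x)$. Shifting the density shows that $Q(x+x')\le Q(x)e^{-x'^2/(2v)}$ for $x,x'\ge0$. The probability of an error on such a row is therefore at most
$$Q\Big(\frac{2D+t^{2/3}-y}{\sqrt2}\Big)\ \le\ Q\Big(D+y+\frac{t^{2/3}}2\Big)\ \le\ Q(D+y)\,e^{-t^{4/3}/(8v)}.$$

On the other hand, a race row of deficit $D$ is drawn with probability at least $F^{-2}$. It causes an error if its L receives a stochastic value of at least $D+y$ and all its W's receive non-positive values. So an iteration produces an update with probability at least $F^{-2}2^{-n}Q(D+y)$.

The probability that the next update violates (b) is thus at most $2^nF^2e^{-t^{4/3}/(8v)}$. The sum of these bounds over $t\ge F^{1/4}$ is $o(1)$. ■

## Appendix C. The start-up phase

PROOF OF LEMMA 3. Put $f=2^{-k}$. There are equally many A-rows and B-rows, so a sampled start-up row is a B-row with probability $f$. Let $N_A$ and $N_B$ count the updates triggered by the two kinds. Let $\pi_t$ be the probability that update $t+1$ comes from a B-row, given the past and given that it is a start-up update. If no start-up update is possible, put $\pi_t=f$.

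By (A.1), we may assume for all $t\ge F^{1/4}$ that $N_B$ is within $t^{3/5}$ of the sum of the $\pi_s$ over the start-up updates so far. We may also assume Lemma 2.

*The first updates.* Until a race update occurs, the positions of $R_0$, $R_2$ and $I_0$ remain at most $X_Z+\zeta$. Consider a start-up row whose L is a highest member of $Z$, and whose two W's outside $Z$ are lowest members of their clusters. No W in this row exceeds the L by more than $\zeta$. By admissibility, it causes an error with probability bounded below by a positive constant.

There is such a row of each kind. Hence, for a constant $0<\beta\le1/2$, each iteration produces an update with probability at least $\beta$, and (A.2) holds.

(A.2) $\quad\beta f\le\pi_t\le1-\beta f$

With probability $1-o(1)$, the first $F^{3/4}$ iterations contain no race row and, by the Azuma–Hoeffding inequality, more than $F^{1/2}$ updates. Assume this too.

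Let $t_1$ be the first $t\ge F^{1/4}$ at which (13) holds, or infinity if there is none. Start-up updates leave $X_{R_0}-X_Z$ unchanged, and each race update raises it by at least a positive constant. So $t_1\ge F^{1/2}$. Moreover, for $F^{1/4}\le t\le t_1$, only $O(t^{2/3})$ of the first $t$ updates are race updates.

*The proportion of B-rows.* I show by induction that $\pi_t=(1+o(1))f$ for $F^{1/4}\le t<t_1$. By the inductive hypothesis and the analysis of the first updates, (A.2) holds at all earlier times. Hence $N_A,N_B\ge t^{0.9}$. Up to $O(t^{2/3})$, the cluster $R_2$ lies $\gamma_0N_B$ behind $Z$, and $I_0$ lies $\gamma_0N_A$ behind $Z$. Thus, in any start-up row, the L beats the extra constraint with probability $1-o(1)$.

Let $E$ be the event that the L beats or ties all the other W's of the row. Given the stochastic value of the L, the event $E$ and the event of beating the extra constraint are independent. Both have probability non-decreasing in that value, so they are non-negatively correlated. The probability of an error on the row therefore lies between $(1-o(1))\Pr(E)$ and $\Pr(E)$. A-rows and B-rows differ only in the extra constraint, on which $E$ does not depend. So $\pi_t=(1+o(1))f$.

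*The phase ends.* For $F^{1/4}\le t<t_1$, the same estimates put $R_0$ ahead of every other runner by at least a constant times $t^{0.9}$. Some row of type $R_0$ is then violated. Hence updates keep occurring, and each is a race update with probability at least a positive number that depends only on $k$. If $t_1$ were infinite, the strong law for bounded martingale differences would almost surely give linearly many race updates. This contradicts the bound $O(t^{2/3})$.

*The gaps.* After $t_1$ updates,
$$N_B=(1+o(1))ft_1+O(F^{1/4})+O(t_1^{2/3})=(1+o(1))ft_1.$$
Up to $O(t_1^{2/3})$, the gap behind $R_0$ is $\gamma_0N_B$ for $R_2$, $\gamma_0(t_1-N_B)$ for $I_0$, and $\gamma_0t_1$ for the other runners. ■

## Appendix D. One leg of the learner

PROOF OF LEMMA 4. Let $\gamma$ be the smallest of the $\gamma_j$. All gaps are $O(t)$, so $d/\gamma\le Kt$ for a constant $K$. Put $\tau=((K+2)t)^{2/3}$. The argument below involves at most $d/\gamma+O(\tau)$ updates, so the total count stays below $(K+2)t$.

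As long as $H$ is at least $t^{3/4}-O(\tau)$ behind $i$, three things hold.

- By Lemma 2a, a highest constraint among the runners lies outside $H$. A race row with its L on that constraint is violated. So the vector is inconsistent, and another update almost surely occurs.
- We have $D=0$, so (13) and Lemma 2b exclude start-up updates. A race update raises the left side of (13) by at least $5\gamma$ and the right side by $o(1)$. So (13) persists.
- By Lemma 2b, an update of type $j$ requires $X_i-X_j\le\tau$.

The condition on $H$ holds initially and is maintained through the following three stages.

*The previous leader drops back.* During the first $\lfloor\tau/\gamma\rfloor+1$ updates, every runner other than $i$ and $i^-$ stays at least $t^{3/4}-O(\tau)$ behind $i$. So only types $i$ and $i^-$ occur. If $i^-$ is present, the change $i^-\to i$ is clean, and by (10) each of these updates raises $X_i-X_{i^-}$ by at least $\gamma$. At the end of this stage, every other runner is more than $\tau$ behind $i$.

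*The leader runs alone.* Consider the subsequent updates, up to the first time that $X_i-X_{i^+}\le\tau$. After $s$ updates of type $i$,
$$X_i-X_j=g_j+s\gamma_i\,r(i,j)+O(\tau)\quad\text{for every }j\ne i.$$
Taking $j=i^+$ shows that $s\gamma_i\le d+O(\tau)$ during this stage. For $j\notin\{i,i^-,i^+\}$, the gap is thus within $O(\tau)$ of a number between $g_j$ and $g'_j$. It is therefore at least $t^{3/4}-O(\tau)$. The gap of $i^-$ exceeds $\tau$ and is increasing. By induction, only type $i$ occurs. The stage ends with $s\gamma_i=d+O(\tau)$, when all gaps equal $g'_j+O(\tau)$.

*The next leader passes.* During the next $\lfloor\tau/\gamma\rfloor+1$ updates, every runner other than $i$ and $i^+$ stays at least $t^{3/4}-O(\tau)$ behind $i$. So only types $i$ and $i^+$ occur. The change $i\to i^+$ is clean, so each update lowers $X_i-X_{i^+}$ by at least $\gamma$. Thus $i^+$ reaches $i$ during this stage, overshooting by $O(1)$. All other gaps change by $O(\tau)$. ■

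## Appendix E. Proof of Theorem 1

Start from an admissible vector and assume the conclusions of Lemmas 2 and 3. They hold together with probability $1-o(1)$.

*Loading the input.* After $t_1$ updates, $R_0$ leads and class 0 approaches. The instruction $I_0$ is nearer than the rest of its class by $(1+o(1))2^{-k}S$. Lemma 4 applies with $i=R_0$, $i^+=I_0$ and no $i^-$.

When $I_0$ takes the lead, the gaps of $R_1,R_2,R_3$ are $S$, $2^{-k}S$ and $S$, up to factors $1+o(1)$. They encode the counters $(k,0)$. Every other instruction has gap between $S^{0.9}$ and $(2+o(1))S$, and $H$ has gap at least $S$.

*The rounds.* I claim that, when the machine has made $s$ steps and has counters $k_1,k_2$, the learner reaches a point with the following properties. The instruction $I(e,0,\sigma)$ for the current situation has just reached $R_e$, where $e=3s$ modulo 4. Condition (13) holds. The register gaps satisfy (A.3), with $k_0=0$ and with $o(1)$ uniform in $s$.

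(A.3) $\quad x_a=(1+o(1))\,2^{-k_a}\Lambda^sS\qquad(a=0,1,2)$

Furthermore, all instruction gaps are at most $3x_0$, all runners other than the leader and $R_e$ have gap at least $x_0^{0.8}$, and $t=O(x_0)$.

The claim has just been verified for $s=0$. Suppose that it holds for $s$ and that $\sigma$ is non-halting. Apply Lemma 1 to the current gaps, with the $O(1)$ gap of $R_e$ replaced by zero and with $\mu=x_0^{0.8}$.

The resulting round lasts $O(x_0)$, and $x_0^{0.8}$ is much larger than both $t^{3/4}$ and $t^{2/3}$. So Lemma 4 applies to its six legs in turn. Each leg acts on the gaps through a linear map (5) with bounded coefficients. The learner therefore completes the round in $O(x_0)$ updates, and its final gaps differ from those in Lemma 1 by $O(x_0^{2/3})$.

Since $k_a\le k+s$, $\Lambda=2^{10}$ and $2^k=S^{o(1)}$, (A.3) gives $x_a\ge x_0^{0.85}$. The round thus multiplies $x_a$ by
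$$\Lambda2^{-\delta_a}\big(1+O(x_0^{-0.1})\big).$$
As $x_0$ grows geometrically, these relative errors sum to $O(S^{-0.1})=o(1)$ over all rounds. So (A.3) persists uniformly. For the same reason, the total number of updates remains $O(x_0)$, with a constant independent of $s$. The bounds on the remaining gaps follow from Lemma 1, because $150<3\Lambda$ and $x_0$ is much larger than $(\Lambda x_0)^{0.8}$. This proves the claim.

*The machine does not halt.* The rounds then continue forever. By Lemma 4, the ranking vector is inconsistent throughout them, so the run fails.

*The machine halts after $N$ steps.* The learner performs $N$ rounds with inconsistent vectors, so its cost is at least $N$. Then a halting instruction $i$ takes the lead, and (6e) applies. The first stage in the proof of Lemma 4 goes through unchanged. At its end $D=0$, and (A.4) holds, where $t$ is the current number of updates.

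(A.4) $\quad X_i-X_j>D+t^{2/3}$ for all runners $j\ne i,H$, $\qquad X_{R_0}-X_Z>2D+t^{2/3}$

Under (A.4), we have $D=\max(0,X_H-X_i)$. A race row of type $j\ne i$ has deficit $D+X_i-X_j$. So every row not of type $i$ has deficit above $2D+t^{2/3}$, and by Lemma 2b the next update can only be of type $i$.

Such an update raises $X_i-X_j$ by $2\gamma_i$ and $X_{R_0}-X_Z$ by at least $5\gamma_i$. It raises $D$ by at most $\gamma_i$ and $t^{2/3}$ by $o(1)$. Hence (A.4) persists, and all later updates are of type $i$.

If there are finitely many updates, the run almost surely converges, as noted in Section 1. Suppose that there are infinitely many. Then $X_H-X_j$, for every runner $j\ne H$, and $X_{R_0}-X_Z$ all grow linearly in $t$. Values within a cluster differ only by $O(t^{3/5})$. In every row, some W therefore exceeds the L by a margin that tends to infinity, and the run converges. With bounded stochastic values, such margins eventually rule out all errors, so this second case cannot occur. ■
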